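\documentclass[letterpaper,12pt]{amsart}
\usepackage{times}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\LAP}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\hat{D}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hr}{\hat{r}}

\begin{document}
\title[Price Convergence Far from Equilibrium]{Price Convergence Far from Equilibrium: Market Structure and Global Rates of T\^atonnement under Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How long does a market take to recover from a large disturbance of its prices? For infinitesimal disturbances of circulation-free CES markets, Rabani and Schulman showed that the damping rate of continuous-time proportional t\^atonnement is given by the spectrum of a Laplacian. We prove that the same rate holds for the nonlinear dynamics, from every positive price vector, at all times, and with leading constant one. Distance from equilibrium is measured by an explicit distortion of relative prices, which agrees with their norm to first order. The theorem covers all connected CES gross-substitutes markets whose equilibrium money flows are symmetric, with general endowments and individual elasticities. When symmetry is dropped, the worst-case time to halve the largest distortion is exactly the mixing time of a Markov chain determined by the equilibrium. Finally, for gross-substitutes demands that need not be CES, given a positive equilibrium and income elasticities at least $\eta>0$, prices converge globally at a rate of at least $\eta/(2-\eta)$ times the algebraic connectivity.
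\end{abstract}
\maketitle

\section{Introduction}
Prices are displaced from equilibrium by events of every size, and it is after the large ones that the speed of recovery matters most. The classical account of the recovery is t\^atonnement, in which each price moves in the direction of its excess demand~\cite{Samuelson41}. Arrow, Block and Hurwicz~\cite{ABH59} proved that when goods are gross substitutes, this process converges to equilibrium wherever it starts. Their theorem does not say how long that takes, or how the time depends on who trades with whom.

Rabani and Schulman~\cite{RS} took up this quantitative question, and argued that an answer should bound the rate from both sides. They expressed the damping rate of continuous-time proportional t\^atonnement through the Laplacian of the equilibrium trade network, and bounded it above and below in terms of the \emph{algebraic connectivity} of that network. Their theorem concerns the dynamics linearized at equilibrium. It assumes that each participant owns one good, that all have CES utilities with the same elasticity, and that tastes are \emph{circulation-free}, a condition which forces any two participants to pay each other equal amounts. They mention an extension to all prices as a possibility.

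There is a real obstacle to such an extension. Away from equilibrium the network itself changes: spending moves toward cheap goods, and an edge that carries much money in equilibrium may carry almost none. Local analysis, combined with global convergence, only shows that the damping rate takes over after an unspecified delay. One might expect the delay to depend on the worst network met along the way.

In this paper we show that the equilibrium network suffices. We measure a disturbance by how much it distorts the relative price of each pair of goods, raising the price ratios to a power proportional to the elasticity of substitution. For small disturbances the root mean square distortion reduces to the norm used in~\cite{RS}. For large ones a power of this order cannot be avoided (Remark~\ref{rem:theta}). There are three results.

First, consider a connected CES gross-substitutes market whose equilibrium money flows are symmetric. The markets of~\cite{RS} are of this kind, and so are Fisher markets. We prove that the largest fraction of the root mean square distortion that can survive for time $t$, over \emph{all} positive initial prices, is exactly $e^{-\mu t}$, where $\mu$ is the local damping rate. Thus the two-sided bounds of~\cite{RS} hold globally, with no loss in the rate or in the constant.

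Second, in every connected CES gross-substitutes market, symmetric or not, the worst-case time to halve the largest distortion equals the mixing time of an explicit Markov chain on the goods. Circulating money can make this time nearly quadratically shorter than the algebraic connectivity would suggest.

Third, the algebraic connectivity gives a global rate without any functional form for the utilities. Here we assume gross substitutes, a positive equilibrium, and a positive lower bound on income elasticities.

The first two results rest on one observation. Although the prices obey a nonlinear equation, a positive and a negative power of them are both subsolutions of the \emph{linearized} equation, everywhere in price space. We do not treat complementary goods. Also, as~\cite{RS} points out, many adjustment rules share the same linearization; our theorems are about the proportional rule and, in Remark~\ref{rem:discrete}, a discrete version of it.

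\subsection{Other related work}
Global upper bounds on the convergence time of discrete t\^atonnement are known for broad classes of Fisher markets~\cite{CF08,CCD13,GZG23}. For exchange markets with weak gross substitutes there are polynomial-time price adjustment algorithms~\cite{CMV05,BGH}. These works do not aim to determine the rate of a given market from its network. For Cobb-Douglas utilities, equilibrium is a linear problem and price adjustment is closely related to the iteration of a stochastic matrix~\cite{Eaves85,SNG18}.

The closest global result we know is that of Cao and Wang~\cite{CW26}. For CES exchange markets with a common elasticity $\sigma$, in which everyone desires every good, they bound the contraction of the map $p_j\mapsto p_jd_j^{1/\sigma}$ in Hilbert's projective metric by means of the Birkhoff coefficients of the taste and endowment matrices. Their theorem allows some complementarity, which ours do not. It is one-sided, however, and on a sparse network the Birkhoff coefficients equal $1$ and give no contraction. Gaubert and Qu~\cite{GQ13} characterize the contraction rate of a general nonlinear flow by a supremum over its Jacobians at all points of the domain. Our bounds use only the Jacobian at equilibrium.

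Several ingredients are borrowed. The expression of that Jacobian through income and spending shares extends the one in~\cite{RS} and is familiar in trade theory~\cite{KLR24}. Exponentiating a nonlinear equation to compare it with a heat equation is the idea of the Hopf-Cole transformation. The linear estimates we use for Markov chains are standard~\cite{SJ89,Fill91,LP17}, and Example~\ref{ex:lift} adapts the lifted walk of~\cite{DHN00,CLP99}. Lemma~\ref{lem:gs} is a relative of an inequality of Cheung, Cole and Tao~\cite[Lemma 13]{CCT25} for normal gross-substitutes demands, which is likewise proved through level sets of price ratios.

\section{The model}\label{sec:model}
There are $n\geq 2$ divisible goods, each in unit supply, and finitely many participants. Participant $i$ owns a quantity $s_{ij}\geq 0$ of good $j$, where $\sum_i s_{ij}=1$ and everyone owns something. Prices $p$ are always strictly positive. In a \emph{CES market} the demand of $i$ for $j$ is
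\begin{equation}\label{eq:demand}
d_{ij}(p)=\frac{C_{ij}\sum_k s_{ik}p_k}{p_j^{1+\delta_i}\sum_k C_{ik}p_k^{-\delta_i}},
\end{equation}
where $C$ is nonnegative with no zero row, and $0\leq\delta_i<\infty$. So in this paper the term always refers to the gross substitutes regime. The elasticity of substitution of $i$ is $1+\delta_i$, and $\delta_i=0$ is the Cobb-Douglas case. Put
\[ \delta=\max_i\delta_i,\qquad \sigma=1+\delta,\qquad d_j=\sum_i d_{ij}. \]
Draw an arc from good $k$ to good $j$ if $s_{ik}C_{ij}>0$ for some $i$. The market is \emph{connected} if this directed graph is strongly connected.

A connected CES market has a positive equilibrium $r$, that is, $d_j(r)=1$ for all $j$ (Lemma~\ref{lem:exist}). Fix one, scaled so that $\sum_j r_j=1$, and let $r_{\min}=\min_j r_j$. The equilibrium budgets, income shares and spending shares are
\[ b_i=\sum_j s_{ij}r_j,\qquad E_{ij}=\frac{r_js_{ij}}{b_i},\qquad P_{ij}=\frac{r_jd_{ij}(r)}{b_i}. \]
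The rows of $E$ and $P$ sum to $1$, and
\begin{equation}\label{eq:clear}
\sum_i b_iE_{ij}=\sum_i b_iP_{ij}=r_j .
\end{equation}
The money earned from good $k$ and spent on good $j$ is $F_{kj}=\sum_i b_iE_{ik}P_{ij}$. Both the row sums and the column sums of $F$ are given by $r$. We call the market \emph{balanced} if $F$ is symmetric.

For vectors indexed by goods write $\langle f,g\rangle=\sum_j r_jf_jg_j$ and $\|f\|^2=\langle f,f\rangle$. Powers of vectors, and inequalities between them, are taken coordinatewise. We use two seminorms, the standard deviation under $r$ and the oscillation:
\[ [f]_2=\Big(\frac12\sum_{j,k}r_jr_k(f_j-f_k)^2\Big)^{1/2},\qquad [f]_\infty=\max_{j,k}\,(f_j-f_k). \]
Let $W=(F+F^{T})/2$. The \emph{algebraic connectivity} of the market is the second smallest eigenvalue of the normalized Laplacian $\LAP(W)=I-(W_{jk}/\sqrt{r_jr_k})_{jk}$, namely
\begin{equation}\label{eq:lambda}
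\lambda=\min_{f\text{ nonconstant}}\frac{Q_W(f)}{[f]_2^2},\qquad\text{where}\quad Q_W(f)=\frac12\sum_{j,k}F_{kj}(f_j-f_k)^2 .
\end{equation}

The markets of~\cite{RS} are the connected ones in which participant $i$ owns exactly good $i$, all $\delta_i$ are equal and positive, and the product of the $C_{ij}$ around each cycle is the same in both directions. They are balanced by~\cite[Theorem 7]{RS}, and for them $\LAP(W)$ is the market Laplacian $L_C$ of that paper. A Fisher market, in which $s_{ij}$ does not depend on $j$, has $F_{kj}=r_kr_j$. It is therefore balanced whatever the tastes and elasticities.

\section{The dynamics and our results}
\subsection{Dynamics}
Prices follow the proportional rule
\begin{equation}\label{eq:dyn}
\dot p_j=(d_j(p)-1)\,p_j .
\end{equation}
Budgets are spent in full, so $\sum_j p_j$ is conserved. Since also $\dot p_j\geq -p_j$, trajectories exist and stay positive for all $t\geq0$. Write
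\[ x_j=p_j/r_j=e^{\alpha_j}, \]
so that $\dot\alpha_j=d_j-1$. The linearization at equilibrium is $\dot\alpha=D\alpha$, where $D_{jk}=\partial d_j/\partial\alpha_k$ at $\alpha=0$. Let $H_t=e^{tD}$.

In a connected CES market, $D$ generates an irreducible Markov chain on the goods with stationary distribution $r$ (Lemma~\ref{lem:chain}). We call it the \emph{market chain}. It is reversible exactly when the market is balanced. The linearized dynamics are summarized by
\[ \beta_\nu(t)=\max_{f\text{ nonconstant}}\frac{[H_tf]_\nu}{[f]_\nu}\qquad(\nu=2,\infty) \]
and by the two numbers
\[ \mu=\min_{f\text{ nonconstant}}\frac{-\langle f,Df\rangle}{[f]_2^2},\qquad \tau=\min\{t:\beta_\infty(t)\leq 1/2\}. \]
In a balanced market $-\mu$ is the second largest eigenvalue of $D$, denoted $\lambda_{\downarrow2}(D)$ in~\cite{RS}, and $\beta_2(t)=e^{-\mu t}$. In general $\beta_\infty(t)$ is the largest total variation distance between two rows of $H_t$. It is nonincreasing and tends to $0$, and $\tau$ is the \emph{mixing time} of the market chain in one of its standard normalizations~\cite{LP17}.

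\subsection{Results}
Our starting point is that the kernel $H_t$ confines every nonlinear trajectory from both sides.

\begin{prop}[Heat kernel bounds]\label{prop:heat}
In a connected CES market, for all initial prices and all $t\geq0$,
\[ \big(H_t\,x(0)^{-\sigma}\big)^{-1/\sigma}\;\leq\; x(t)\;\leq\;\big(H_t\,x(0)^{\sigma}\big)^{1/\sigma}. \]
\end{prop}

To state rates we need a measure of large disturbances. Fix any $\theta\geq2\sigma$; the reader may take $\theta=2\sigma$. Let
\[ w(a)=\sgn(a)\,\frac{e^{\theta|a|}-1}{\theta}. \]
If the relative price $p_j/p_k$ is wrong by a factor $\kappa\geq1$, in either direction, then $|w(\alpha_j-\alpha_k)|=(\kappa^\theta-1)/\theta$. Define the root mean square and the largest \emph{distortion} by
\[ \Delta_2(p)=\Big(\frac12\sum_{j,k}r_jr_k\,w(\alpha_j-\alpha_k)^2\Big)^{1/2},\qquad \Delta_\infty(p)=\max_{j,k}w(\alpha_j-\alpha_k). \]
Both are invariant under scaling of $p$. Since $|a|\leq|w(a)|\leq e^{\theta|a|}|a|$,
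\begin{equation}\label{eq:equiv}
[\alpha]_\nu\leq\Delta_\nu(p)\leq e^{\theta[\alpha]_\infty}\,[\alpha]_\nu\qquad(\nu=2,\infty).
\end{equation}
Up to a constant factor, $[\alpha]_2$ is the norm $\|\bar\alpha\|_B$ of~\cite{RS}. The nonlinear counterpart of $\beta_\nu$ is
\[ \Gamma_\nu(t)=\sup_{p(0)}\frac{\Delta_\nu(p(t))}{\Delta_\nu(p(0))}, \]
where the supremum is over all positive price vectors not proportional to $r$.

\begin{theorem}[Exact global rate for balanced markets]\label{thm:bal}
In a connected, balanced CES market, $\Gamma_2(t)=e^{-\mu t}$ for all $t\geq0$. That is, every trajectory satisfies
\[ \Delta_2(p(t))\leq e^{-\mu t}\,\Delta_2(p(0)), \]
and at no time can the factor be lowered.
\end{theorem}

For the markets of~\cite{RS}, Theorem~3 of that paper states that $q\leq-\mu\leq\max\{q,-2\}$, where $q=-(1+2\delta)\lambda+\delta\lambda^2$. For those markets we therefore obtain
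\[ e^{tq}\;\leq\;\sup_{p(0)}\frac{\Delta_2(p(t))}{\Delta_2(p(0))}\;\leq\; e^{t\max\{q,-2\}}, \]
and their other bounds on the damping rate become global in the same way. One may also return to the original norm. If no relative price is initially wrong by more than a factor $\kappa$, then Theorem~\ref{thm:bal} and Eq.~\eqref{eq:equiv} give
\[ [\alpha(t)]_2\leq\kappa^{2\sigma}e^{-\mu t}\,[\alpha(0)]_2 . \]
The prefactor does not depend on the size of the market, on its network, or on its equilibrium prices.

The next theorem allows money to circulate.

\begin{theorem}[Exact halving time for general CES markets]\label{thm:gen}
In a connected CES market, the following hold.
\begin{enumerate}
\item For all $t\geq0$,
\[ \beta_\infty(t)\leq\Gamma_\infty(t)\leq\max\Big\{\beta_\infty(t),\frac{\sigma}{2\theta-\sigma}\Big\}. \]
As $\sigma/(2\theta-\sigma)\leq1/3$, the least time by which $\Delta_\infty$ is halved on every trajectory is exactly $\tau$.
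\item For all $t\geq0$, $\beta_2(t)\leq\Gamma_2(t)\leq\sqrt{(1+\beta_2(t)^2)/2}$. The largest $\mu^*$ such that $\Gamma_2(t)\leq e^{-\mu^*t}$ for all $t\geq 0$ satisfies $\mu/2\leq\mu^*\leq\mu$.
\end{enumerate}
\end{theorem}

We do not know whether $\mu^*=\mu$ in every unbalanced market. These theorems reduce the nonlinear problem to the study of $\mu$ and $\tau$, which standard Markov chain arguments relate to the algebraic connectivity.

\begin{prop}[Comparison bounds]\label{prop:comp}
In a connected CES market,
\[ \lambda\leq\mu\leq(1+2\delta)\lambda\qquad\text{and}\qquad \frac{1}{4(1+2\delta)\sqrt{2\lambda}}\leq\tau\leq\frac{\log(2/r_{\min})}{2\mu}. \]
If the market is balanced, then also $\tau\geq(\log2)/\mu$.
\end{prop}

In particular the global rate $\mu^*$ always lies between $\lambda/2$ and $(1+2\delta)\lambda$. Example~\ref{ex:lift} shows that the square root in the bound on $\tau$ is needed.

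Finally we drop the CES form. Suppose that participant $i$, facing prices $p$ with budget $v>0$, demands $d_{ij}(p,v)\geq0$ of good $j$. We assume that these functions are locally Lipschitz, are homogeneous of degree $0$ in $(p,v)$, and exhaust the budget. We also assume, for some $\eta\in(0,1]$:
\begin{enumerate}
\item[(a)] Gross substitutes: if $p\leq p'$ and $p_j=p_j'$, then $d_{ij}(p,v)\leq d_{ij}(p',v)$.
\item[(b)] Income elasticity at least $\eta$: $d_{ij}(p,cv)\geq c^\eta d_{ij}(p,v)$ for $c\geq1$.
\end{enumerate}
Homothetic demands satisfy (b) with $\eta=1$. In the market, the budget of $i$ is $\sum_k s_{ik}p_k$ as before. Given a positive equilibrium $r$, the definitions of $b,E,P,F,\lambda$ and $x$ are unchanged.

\begin{theorem}[Bounds beyond CES]\label{thm:gs}
Suppose that a market with such demands has a positive equilibrium $r$. Then every trajectory of Eq.~\eqref{eq:dyn} satisfies
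\[ [x(t)]_2\leq\exp\Big(-\frac{\eta}{2-\eta}\,\lambda t\Big)\,[x(0)]_2\qquad(t\geq0). \]
Suppose further that each $d_{ij}$ is continuously differentiable near $(r,b_i)$, and that for some constants $\bar\eta,\bar\delta\geq0$ we have at that point $v\,\partial d_{ij}/\partial v\leq\bar\eta\, d_{ij}$ and $p_k\,\partial d_{ij}/\partial p_k\leq\bar\delta P_{ik}d_{ij}$ for $k\neq j$. Then the rate $\eta\lambda/(2-\eta)$ cannot be replaced by any number larger than $(\bar\eta+2\bar\delta)\lambda$.
\end{theorem}

CES markets satisfy these hypotheses with $\eta=\bar\eta=1$ and $\bar\delta=\delta$, and for Cobb-Douglas markets the two bounds meet. If $\sum_jp_j(0)=1$, then $x(t)$ has mean $1$ and $[x(0)]_2^2\leq1/r_{\min}$. So for $\eta=1$ the theorem gives $|p_j(t)/r_j-1|\leq e^{-\lambda t}/r_{\min}$ for every $j$, however extreme the initial prices.

\section{Equilibrium: existence and the market chain}
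\begin{lemma}\label{lem:exist}
A connected CES market has a positive equilibrium.
\end{lemma}
\begin{proof}
We use the following standard theorem~\cite[Proposition 17.C.1]{MWG95}. Let an excess demand function on positive prices be continuous, homogeneous of degree $0$ and bounded below, and let it satisfy Walras's law. If its largest coordinate tends to infinity whenever $p$ tends to a nonzero vector $\bar p$ having a zero coordinate, then it has a zero.

Only the last condition needs checking. By connectedness there are $i,j,k$ with $s_{ik}C_{ij}>0$, $\bar p_k>0$ and $\bar p_j=0$. As $p\to\bar p$, the budget of $i$ stays bounded away from $0$. By Eq.~\eqref{eq:demand} she spends a fraction at least $C_{il}/\sum_hC_{ih}$ of it on the cheapest good $l$ with $C_{il}>0$. Since $p_l\leq p_j\to0$, her largest demand tends to infinity.
\end{proof}

We will not need uniqueness of $r$. It follows from Theorem~\ref{thm:gen}, since any equilibrium is a constant trajectory.

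Write $d^*_{ij}=d_{ij}(r)=b_iP_{ij}/r_j$, so that $\sum_id^*_{ij}=1$. At prices $p$, participant $i$ has budget $b_i(Ex)_i$ and spends the fraction $P_{ij}x_j^{-\delta_i}/(Px^{-\delta_i})_i$ of it on $j$. Hence
\begin{equation}\label{eq:hat}
d_j(p)=\sum_i d^*_{ij}\,\frac{(Ex)_i}{x_j^{1+\delta_i}\,(Px^{-\delta_i})_i}.
\end{equation}
Let $Q_D(f)=-\langle f,Df\rangle$, and let $V_i(f)=\frac12\sum_{j,k}P_{ij}P_{ik}(f_j-f_k)^2$ be the variance of $f$ under the spending shares of $i$.

\begin{lemma}\label{lem:chain}
In a connected CES market, $K=I+D/\sigma$ is an irreducible stochastic matrix with stationary distribution $r$, and
\begin{equation}\label{eq:K}
(Kf)_j=\sum_i d^*_{ij}\Big(\frac1\sigma(Ef)_i+\frac{\delta_i}{\sigma}(Pf)_i+\frac{\delta-\delta_i}{\sigma}f_j\Big).
\end{equation}
It is reversible if and only if the market is balanced. Moreover
\begin{equation}\label{eq:QD}
Q_D(f)=Q_W(f)+\sum_i\delta_ib_iV_i(f).
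\end{equation}
\end{lemma}
\begin{proof}
Differentiating Eq.~\eqref{eq:hat} at $x=\one$ gives
\[ (Df)_j=\sum_id^*_{ij}\big((Ef)_i+\delta_i(Pf)_i-(1+\delta_i)f_j\big). \]
This is Eq.~\eqref{eq:K}, which shows that $K$ is stochastic. Multiplying by $r_j$ and summing, we get $\sum_jr_j(Df)_j=\sum_ib_i((Ef)_i-(Pf)_i)$. This is $0$ by Eq.~\eqref{eq:clear}, so $r$ is stationary. For $k\neq j$,
\[ r_jD_{jk}=F_{kj}+\sum_i\delta_ib_iP_{ij}P_{ik}. \]
The first term is positive on the arcs $k\to j$, which gives irreducibility. The second is symmetric in $j$ and $k$, which gives the claim about reversibility. Finally, any matrix with $D\one=0$ and $r^TD=0$ satisfies
\begin{equation}\label{eq:dirichlet}
-\langle f,Df\rangle=\frac12\sum_{j\neq k}r_jD_{jk}(f_j-f_k)^2,
\end{equation}
and Eq.~\eqref{eq:QD} follows.
\end{proof}

We record two consequences. First, $H_t$ is stochastic and preserves means under $r$, so $\frac{d}{dt}[H_tf]_2^2=-2Q_D(H_tf)$. Therefore
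\begin{equation}\label{eq:lin}
\beta_2(t)\leq e^{-\mu t}\quad\text{for all }t\geq0,
\end{equation}
and differentiation at $t=0$ shows that no larger rate has this property. Second, the flow is smooth in its initial condition. For fixed $t$, the trajectory with $\alpha(0)=\epsilon f$ thus has $\alpha(t)=\epsilon H_tf+O(\epsilon^2)$. Letting $\epsilon\to0$ and using Eq.~\eqref{eq:equiv}, we find
\begin{equation}\label{eq:lower}
\Gamma_\nu(t)\geq\beta_\nu(t)\qquad(\nu=2,\infty).
\end{equation}
This supplies the lower bounds on $\Gamma_\nu$ in Theorems~\ref{thm:bal} and~\ref{thm:gen}.

\section{Bounding the dynamics in terms of local averages}
Here we prove Proposition~\ref{prop:heat}. The main step places $x_j^\sigma d_j$ between a harmonic and an arithmetic mean of $x^\sigma$. The weights in both means are those of the market chain, and do not depend on the current prices.

\begin{lemma}\label{lem:demand}
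In a connected CES market, for every $p$ and $j$,
\[ \frac{1}{(Kx^{-\sigma})_j}\leq x_j^\sigma\,d_j(p)\leq(Kx^\sigma)_j . \]
\end{lemma}
\begin{proof}
Let $M_i=(Px^{-\delta_i})_i^{-1/\delta_i}$ be the power mean of $x$ with exponent $-\delta_i$ and weights $P_{ij}$. If $\delta_i=0$, let it be the geometric mean. By Eq.~\eqref{eq:hat},
\[ x_j^\sigma d_j=\sum_id^*_{ij}\,g_{ij},\qquad g_{ij}=(Ex)_i\;M_i^{\delta_i}\;x_j^{\delta-\delta_i}. \]
The three exponents in $g_{ij}$ are nonnegative and sum to $\sigma$. For either choice of sign, the inequality of arithmetic and geometric means gives
\[ g_{ij}^{\pm1}\leq\frac1\sigma(Ex)_i^{\pm\sigma}+\frac{\delta_i}{\sigma}M_i^{\pm\sigma}+\frac{\delta-\delta_i}{\sigma}x_j^{\pm\sigma}. \]
Power means are nondecreasing in the exponent, and both $1$ and $-\delta_i$ lie in $[-\sigma,\sigma]$. Hence $(Ex)_i^{\pm\sigma}\leq(Ex^{\pm\sigma})_i$ and $M_i^{\pm\sigma}\leq(Px^{\pm\sigma})_i$. Comparing with Eq.~\eqref{eq:K},
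\[ \sum_id^*_{ij}\,g_{ij}^{\pm1}\leq(Kx^{\pm\sigma})_j . \]
The plus sign is the upper bound. The minus sign gives the lower bound, because $\big(\sum_id^*_{ij}g_{ij}\big)^{-1}\leq\sum_id^*_{ij}g_{ij}^{-1}$ by convexity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
Let $y=x^\sigma$ and $z=x^{-\sigma}$. Then $\dot y_j=\sigma y_j(d_j-1)$ and $\dot z_j=\sigma z_j(1-d_j)\leq\sigma z_j(1/d_j-1)$. Lemma~\ref{lem:demand} says that $y_jd_j\leq(Ky)_j$ and $z_j/d_j\leq(Kz)_j$. As $D=\sigma(K-I)$,
\begin{equation}\label{eq:sub}
\dot y\leq Dy,\qquad\dot z\leq Dz .
\end{equation}
The entries of $H_{t-s}$ are nonnegative, so $\frac{d}{ds}\big(H_{t-s}\,y(s)\big)=H_{t-s}(\dot y-Dy)\leq0$ for $0\leq s\leq t$. Hence $y(t)\leq H_ty(0)$, and in the same way $z(t)\leq H_tz(0)$.
\end{proof}

\section{The global dynamics in terms of the market chain}
\subsection{The walk on pairs of goods}
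Proposition~\ref{prop:heat} is not yet a convergence statement, since its two sides tend to different constants as $t\to\infty$. We combine the two sides by passing to relative prices. For an ordered pair of goods $u=(j,k)$, let $Z_u=\alpha_j-\alpha_k$ and $\hr_u=r_jr_k$. Two independent copies of the market chain form a chain on pairs with generator $\hD=D\otimes I+I\otimes D$, kernel $\hH_t=H_t\otimes H_t$, and stationary distribution $\hr$.

We have $e^{\sigma Z_u}=y_jz_k$ and $e^{-\sigma Z_u}=z_jy_k$. Since $y$ and $z$ are positive, Eq.~\eqref{eq:sub} with the product rule, and Proposition~\ref{prop:heat}, give respectively
\begin{equation}\label{eq:pair}
\frac{d}{dt}e^{\pm\sigma Z}\leq\hD\,e^{\pm\sigma Z},\qquad e^{\sigma Z(t)}\leq\hH_t\,e^{\sigma Z(0)} .
\end{equation}
Exchanging $j$ and $k$ preserves $\hr$ and changes the sign of $Z$. Therefore $w(Z)$ has mean zero under $\hr$ at all times, and the set $\{Z>0\}$ has measure at most $1/2$.

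\subsection{Proof of Theorem~\ref{thm:bal}: balanced markets}
For $c>0$ let $\phi_c(s)=(e^{cs}-1)/c=\int_0^se^{c\xi}\,d\xi$. For each real $s$ this is nondecreasing in $c$. Divide the first inequality of Eq.~\eqref{eq:pair} by $\sigma e^{\pm\sigma Z_u}$. As the rows of $\hD$ sum to zero, the result is
\[ \pm\dot Z_u\leq\sum_{v\neq u}\hD_{uv}\,\phi_\sigma\big(\pm(Z_v-Z_u)\big). \]
The function $G=w^2/2$ is continuously differentiable, with $G'(a)=w(a)e^{\theta|a|}$. Using the sign of $Z_u$ in the last display, we obtain
\begin{equation}\label{eq:G}
\frac{d}{dt}G(Z_u)\leq\sum_{v\neq u}\hD_{uv}\Psi(Z_u,Z_v),\qquad\text{where}\quad\Psi(a,b)=|G'(a)|\,\phi_\sigma\big(\sgn(a)(b-a)\big).
\end{equation}
(Both sides vanish if $Z_u=0$.) The following inequality is the reason for our choice of $w$.

\begin{lemma}\label{lem:two}
If $\theta\geq2\sigma$, then $\Psi(a,b)+\Psi(b,a)\leq-(w(a)-w(b))^2$ for all real $a,b$.
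\end{lemma}
\begin{proof}
The claim is unchanged by exchanging $a$ and $b$, or by negating both. So there are two cases.

Suppose $a,b\geq0$. Then
\[ \Psi(a,b)\leq w(a)e^{\theta a}\phi_\theta(b-a)=w(a)\,(w(b)-w(a)). \]
Adding the same bound with $a$ and $b$ exchanged proves the claim.

Suppose $a>0>b$. Put
\[ X=e^{\theta a}-1,\qquad Y=e^{-\theta b}-1,\qquad S=X+Y,\qquad g=\sqrt{(1+X)(1+Y)}=e^{\theta(a-b)/2}. \]
Then $w(a)-w(b)=S/\theta$. Since $\sigma\leq\theta/2$, we have $\phi_\sigma(b-a)\leq\phi_{\theta/2}(b-a)=-\frac2\theta(1-1/g)$. Hence
\[ \Psi(a,b)+\Psi(b,a)=\frac{X(1+X)+Y(1+Y)}{\theta}\,\phi_\sigma(b-a)\leq-\frac{2}{\theta^2}\,(S+X^2+Y^2)\Big(1-\frac1g\Big). \]
From $XY=g^2-1-S$ we get $S+X^2+Y^2=S^2+3S+2-2g^2$. It therefore suffices to show that
\[ h(g):=(S^2+3S+2)\Big(1-\frac1g\Big)-2g^2+2g\;\geq\;\frac{S^2}{2}. \]
For fixed $S$ the function $h$ is concave on $g>0$, and $\sqrt{1+S}\leq g\leq1+S/2$. So it is enough to check the endpoints. At $g=1+S/2$ we have $h(g)=Sg(1-1/g)=S^2/2$. At $g=\sqrt{1+S}$ we have $h(g)=Sg^2(1-1/g)=S^2g/(g+1)\geq S^2/2$.
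\end{proof}

Now let the market be balanced. Then $\hr_u\hD_{uv}=\hr_v\hD_{vu}$, so $\hD$ is self-adjoint with respect to $\hr$. Its eigenvalues are the sums of two eigenvalues of $D$. Thus its kernel consists of the constants, and its other eigenvalues are at most $-\mu$. Since $\Delta_2^2=\sum_u\hr_uG(Z_u)$, Eq.~\eqref{eq:G} and Lemma~\ref{lem:two} give
\begin{align*}
\frac{d}{dt}\Delta_2^2&\leq\frac12\sum_{u\neq v}\hr_u\hD_{uv}\big(\Psi(Z_u,Z_v)+\Psi(Z_v,Z_u)\big)\\
&\leq-\frac12\sum_{u\neq v}\hr_u\hD_{uv}\big(w(Z_u)-w(Z_v)\big)^2\\
&\leq-\mu\sum_u\hr_u\,w(Z_u)^2\;=\;-2\mu\,\Delta_2^2 .
\end{align*}
The third inequality uses Eq.~\eqref{eq:dirichlet} for $\hD$, and the fact that $w(Z)$ has mean zero. Integrating, $\Gamma_2(t)\leq e^{-\mu t}$. The reverse inequality is Eq.~\eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:gen}: markets with circulation}\label{sec:circ}
We need one more scalar inequality.

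\begin{lemma}\label{lem:cosh}
If $N\geq2$, $1/(N-1)\leq\beta\leq1$ and $s\geq0$, then
\[ (\cosh s+\beta\sinh s)^N\leq1-\beta+\beta e^{Ns}. \]
\end{lemma}
\begin{proof}
Let $\psi(s)=(1-\beta+\beta e^{Ns})^{1/N}$ and $g=\psi'/\psi=\beta e^{Ns}/(1-\beta+\beta e^{Ns})$. For $s\geq0$ we have $\beta\leq g\leq1$ and $g'=Ng(1-g)$. Therefore
\[ \psi''-\psi=(g'+g^2-1)\,\psi=(1-g)\big((N-1)g-1\big)\,\psi\geq0 . \]
As $\psi(0)=1$ and $\psi'(0)=\beta$,
\[ \psi(s)-\cosh s-\beta\sinh s=\int_0^s\sinh(s-\xi)\,(\psi''-\psi)(\xi)\,d\xi\geq0.\qedhere \]
\end{proof}

\emph{Part (1).} Let $\omega(t)=[\alpha(t)]_\infty$, so that $\Delta_\infty(p(t))=(e^{\theta\omega(t)}-1)/\theta$. Fix $t$, and put $N=2\theta/\sigma$ and $\beta=\max\{\beta_\infty(t),1/(N-1)\}$. Scale the initial prices so that the least coordinate of $y(0)$ is $1$. The greatest is then $M=e^{\sigma\omega(0)}>1$. Write $y(0)=\one+(M-1)f$, where $0\leq f\leq1$. By convexity of the reciprocal, $z(0)\leq\one-(1-1/M)f$. Proposition~\ref{prop:heat} now gives, for all $j$ and $k$,
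\[ y_j(t)z_k(t)\leq\frac{\big(1+(M-1)(H_tf)_j\big)\big(M-(M-1)(H_tf)_k\big)}{M}\leq\frac{\big(M+1+\beta(M-1)\big)^2}{4M}. \]
In the last step we bounded the product of two positive numbers by the square of their average, as in the proof of Kantorovich's inequality, and used $(H_tf)_j-(H_tf)_k\leq\beta$. Maximize over $j,k$ and take square roots. With $s=\sigma\omega(0)/2$, this yields
\[ e^{\sigma\omega(t)/2}\leq\cosh s+\beta\sinh s . \]
Raising to the power $N$ and applying Lemma~\ref{lem:cosh}, we get $e^{\theta\omega(t)}-1\leq\beta\,(e^{\theta\omega(0)}-1)$. So $\Gamma_\infty(t)\leq\beta$, which is the upper bound. The lower bound is Eq.~\eqref{eq:lower}. Together they show that $\Gamma_\infty(t)\leq1/2$ if and only if $\beta_\infty(t)\leq1/2$.

\emph{Part (2).} In this paragraph norms and means of functions of pairs are taken under $\hr$. Let $f_t=\max\{w(Z(t)),0\}$, so that $\Delta_2(p(t))=\|f_t\|$. We have $f_t=\chi(e^{\sigma Z(t)})$, where $\chi(\xi)=\max\{\xi^{\theta/\sigma}-1,0\}/\theta$ is convex and nondecreasing. By Eq.~\eqref{eq:pair} and Jensen's inequality, $0\leq f_t\leq\hH_tf_0$.

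Let $U$ be the space of mean-zero vectors on goods. The mean-zero functions of pairs are the orthogonal sum of $U\otimes\one$, $\one\otimes U$ and $U\otimes U$. Each summand is invariant under $\hH_t$, which has norm at most $\beta_2(t)\leq1$ on it. Let $m$ be the mean of $f_0$. The support of $f_0$ has measure at most $1/2$, so $m^2\leq\|f_0\|^2/2$ by Cauchy-Schwarz. Consequently
\[ \|f_t\|^2\leq m^2+\beta_2(t)^2\big(\|f_0\|^2-m^2\big)\leq\frac{1+\beta_2(t)^2}{2}\,\|f_0\|^2 . \]
With Eq.~\eqref{eq:lower} this proves the bounds on $\Gamma_2$. Apply the upper bound on $L$ successive intervals of length $t/L$, and use Eq.~\eqref{eq:lin}:
\[ \Gamma_2(t)\leq\Big(\frac{1+e^{-2\mu t/L}}{2}\Big)^{L/2}\longrightarrow e^{-\mu t/2}\qquad(L\to\infty). \]
Hence $\mu^*\geq\mu/2$. Also $\mu^*\leq\mu$, because $\Gamma_2\geq\beta_2$ and the rate in Eq.~\eqref{eq:lin} is the best possible. \qed

\begin{remark}[on the need for the exponent $\theta$]\label{rem:theta}
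Take two participants, each owning one good, with the same $\delta$. Let $r=(\epsilon,1-\epsilon)$ and $C_{ij}=r_j^\sigma$. Then $P_{ij}=r_j$, so $r$ is the equilibrium, and the market is circulation-free. Here $Df=\sigma(\langle f,\one\rangle\one-f)$, so $\beta_2(t)=\beta_\infty(t)=e^{-\sigma t}$.

Start from $p(0)=(\sqrt\epsilon,1-\sqrt\epsilon)$. Since $p_1(t)\geq e^{-t}p_1(0)$ and $p_2(t)\leq1$, the ratio $x_1/x_2$ at time $t$ is at least $(1-\sqrt\epsilon)e^{-t}$ times its initial value, and that value tends to infinity as $\epsilon\to0$. So whatever $\theta>0$ is used in the definitions, $\liminf_{\epsilon\to0}\Gamma_\nu(t)\geq e^{-\theta t}$. Theorem~\ref{thm:bal} and the exact halving time therefore fail if $\theta<\sigma$. Our requirement $\theta\geq2\sigma$ is within a factor $2$ of this, and we have not determined the least admissible exponent. In the same example $\liminf_{\epsilon\to0}[\alpha(t)]_\nu/[\alpha(0)]_\nu\geq1$. So in the norm of~\cite{RS} itself, no bound $c\,e^{-\mu t}$ with $c$ depending only on $\delta$ can hold globally.
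\end{remark}

\begin{remark}[on discrete time]\label{rem:discrete}
Fix $0<h\leq1$ and consider the update $p_j'=p_j(1-h+hd_j)^{1/\sigma}$. For $h=1$ this is the iteration of~\cite{CW26}. Its linearization is $K_h=(1-h)I+hK$. By Lemma~\ref{lem:demand} and convexity of the reciprocal,
\[ y_j'=(1-h)y_j+hy_jd_j\leq(K_hy)_j,\qquad z'_j\leq(1-h)z_j+hz_j/d_j\leq(K_hz)_j . \]
So Proposition~\ref{prop:heat} holds for integer $t$ with $K_h^t$ in place of $H_t$, and the proof of Theorem~\ref{thm:gen}(1) applies without change. In every connected CES market, the worst-case number of rounds needed to halve $\Delta_\infty$ thus equals the mixing time of $K_h$. This is finite whenever $K_h$ is aperiodic, in particular for $h<1$.
\end{remark}

\section{Comparison bounds: the market chain vs.\ the algebraic connectivity}
\begin{proof}[Proof of Proposition~\ref{prop:comp}]
A variance is at most the mean square deviation from any constant, so $V_i(f)\leq\sum_jP_{ij}(f_j-f_k)^2$ for each $k$. Multiplying by $b_iE_{ik}$ and summing over $i$ and $k$,
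\begin{equation}\label{eq:VQ}
\sum_ib_iV_i(f)\leq2Q_W(f).
\end{equation}
By Eq.~\eqref{eq:QD}, $Q_W\leq Q_D\leq(1+2\delta)Q_W$. This proves the bounds on $\mu$.

Every $f$ satisfies $\frac12r_{\min}[f]_\infty^2\leq[f]_2^2\leq\frac14[f]_\infty^2$. Hence
\begin{equation}\label{eq:2inf}
\beta_\infty(t)^2\leq\frac{\beta_2(t)^2}{2r_{\min}},
\end{equation}
and the upper bound on $\tau$ follows from Eq.~\eqref{eq:lin}. In a balanced market, an eigenvector of $D$ with eigenvalue $-\mu$ shows that $\beta_\infty(t)\geq e^{-\mu t}$, so $\tau\geq(\log2)/\mu$.

For the general lower bound we use the Cheeger inequality~\cite{SJ89}: there is a nonempty set $S$ of goods with $r(S)\leq1/2$ and $Q_W(\one_S)\leq\sqrt{2\lambda}\,r(S)$. Run the market chain from the distribution $r$. The expected number of jumps out of $S$ by time $t$ is $tQ_D(\one_S)$, and so is the expected number of jumps into $S$. It follows that the $r$-average of $H_t\one_S$ is at least $1-tQ_D(\one_S)/r(S)$ on $S$, and at most $tQ_D(\one_S)/r(S)$ on the complement. Thus
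\[ \beta_\infty(t)\geq1-\frac{2tQ_D(\one_S)}{r(S)}\geq1-2t(1+2\delta)\sqrt{2\lambda}. \]
Setting $t=\tau$ completes the proof.
\end{proof}

In a balanced market with fixed $\delta$, the proposition determines $\tau$ as $1/\lambda$ up to a factor $O(\log(2/r_{\min}))$. The next example shows that this fails when money circulates, which is why Theorem~\ref{thm:gen}(1) is stated in terms of the market chain.

\begin{example}\label{ex:lift}
Fix a common $\delta\geq0$ and an odd $N\geq3$, and let $\epsilon=1/(2(1+2\delta)N)$. Index the goods, and their sole owners, by $(k,s)\in\mathbb Z_N\times\{1,-1\}$. Participant $(k,s)$ has coefficient $1-\epsilon$ for good $(k+s,s)$, coefficient $\epsilon$ for good $(k+s,-s)$, and desires nothing else. The market is connected and $C$ is doubly stochastic. So $r$ is uniform, $P=C$, and $D=P^T-I+\delta(P^TP-I)$. The test vector $\cos(2\pi k/N)$ in Eq.~\eqref{eq:lambda} gives
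\[ \lambda\leq1-\cos(2\pi/N)\leq2\pi^2/N^2 . \]

Put $c=2\delta\epsilon(1-\epsilon)$, so that $1/(4N)\leq\epsilon+c\leq1/(2N)$. For each $N$th root of unity $\zeta$, the vectors of the form $\zeta^kf_s$ make up a two-dimensional invariant subspace. These subspaces are orthogonal, and on each $D$ acts as
\[ \big((1-\epsilon)\operatorname{Re}\zeta-1-c\big)I+T,\qquad T=\begin{pmatrix}-\mathrm iu&v\\ \bar v&\mathrm iu\end{pmatrix},\quad u=(1-\epsilon)\operatorname{Im}\zeta,\quad v=\epsilon\zeta+c . \]
For $\zeta=1$ this matrix is symmetric, with eigenvalues $0$ and $-2(\epsilon+c)$. For $\zeta\neq1$ the scalar term is at most $-(\epsilon+c)$, and $|\operatorname{Im}\zeta|\geq\sin(\pi/N)\geq2/N$, so that $|u|\geq1/N\geq2|v|$. With $\varrho=\sqrt{u^2-|v|^2}$ we then have $T^2=-\varrho^2I$ and $\|T\|\leq|u|+|v|\leq\sqrt3\varrho$. Hence $e^{tT}=\cos(\varrho t)I+\sin(\varrho t)T/\varrho$ has norm at most $2$.

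Altogether $\beta_2(t)\leq2e^{-t/(4N)}$, and Eq.~\eqref{eq:2inf} gives $\tau\leq2N\log(16N)$. As $N\to\infty$, this is $O(\lambda^{-1/2}\log(1/\lambda))$. By Theorem~\ref{thm:gen}(1), $\Delta_\infty$ is halved within this time from any initial prices.
\end{example}

\section{Markets without CES utilities}
We turn to Theorem~\ref{thm:gs}, whose hypotheses are in force throughout this section. No formula for demand is available now. In its place we use the fact that a participant shifts her spending away from the goods that are most overpriced.

\begin{lemma}\label{lem:gs}
Fix prices $p$ and a participant $i$. Let $m=(Ex)_i$, so that her budget is $b_im$, and let $q_j=p_jd_{ij}(p,b_im)/b_i$. Then
\[ \sum_jq_jx_j\leq\frac{(1-\eta)\big((Ex^2)_i+(Px^2)_i\big)+\eta\,(Ex)_i(Px)_i}{2-\eta}. \]
\end{lemma}
\begin{proof}
For $c>0$ let $S_c=\{j:x_j>c\}$, and let $T_c$ be its complement. Define $q^c$ and $q'$ in the same way as $q$, with the same budget, but at the prices $cr$ and $p'=\min\{p,cr\}$ respectively. Each of the three vectors sums to $m$.

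We have $p'\leq p$, with equality on $T_c$. By (a), $q'(T_c)\leq q(T_c)$, and hence $q(S_c)\leq q'(S_c)$. Also $p'\leq cr$, with equality on $S_c$, so (a) gives $q'(S_c)\leq q^c(S_c)$. Therefore
\[ q(S_c)\leq q^c(S_c),\qquad q(T_c)\geq q^c(T_c). \]
By homogeneity $q^c_j=c\,r_jd_{ij}(r,b_im/c)/b_i$. By (b), this is at most $m^\eta c^{1-\eta}P_{ij}$ when $c\geq m$, and at least that quantity when $c\leq m$. It follows that
\begin{align*}
\sum_jq_j(x_j-m)&=\int_m^\infty q(S_c)\,dc-\int_0^mq(T_c)\,dc\\
&\leq\sum_jP_{ij}\int_m^{x_j}m^\eta c^{1-\eta}\,dc\;=\;\sum_jP_{ij}\,\frac{m^\eta x_j^{2-\eta}-m^2}{2-\eta}.
\end{align*}
Now $m^\eta x_j^{2-\eta}=(mx_j)^\eta(x_j^2)^{1-\eta}\leq\eta\,mx_j+(1-\eta)x_j^2$. Adding $m\sum_jq_j=m^2$ to both sides, we get
\[ \sum_jq_jx_j\leq\frac{(1-\eta)\big(m^2+(Px^2)_i\big)+\eta\,m\,(Px)_i}{2-\eta}. \]
The lemma follows since $m^2\leq(Ex^2)_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
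Multiply the inequality of Lemma~\ref{lem:gs} by $b_i$ and sum over $i$. By Eq.~\eqref{eq:clear},
\[ \sum_ib_i(Ex^2)_i=\sum_ib_i(Px^2)_i=\|x\|^2,\qquad\sum_ib_i(Ex)_i(Px)_i=\sum_{j,k}F_{kj}x_kx_j=\|x\|^2-Q_W(x). \]
So $\sum_jp_jd_jx_j\leq\|x\|^2-\frac{\eta}{2-\eta}Q_W(x)$. The mean $\langle x,\one\rangle=\sum_jp_j$ is conserved, and therefore
\[ \frac12\frac{d}{dt}[x]_2^2=\sum_jx_j\dot p_j=\sum_jp_jd_jx_j-\|x\|^2\leq-\frac{\eta}{2-\eta}\,Q_W(x)\leq-\frac{\eta\lambda}{2-\eta}\,[x]_2^2 . \]
This proves the first statement.

Under the additional hypotheses the Jacobian $D$ exists. It satisfies $D\one=0$ by homogeneity, and $r^TD=0$ by differentiating $\sum_jp_j(d_j-1)=0$ at $r$. For $k\neq j$,
\[ r_jD_{jk}=\sum_ir_j\Big(r_ks_{ik}\frac{\partial d_{ij}}{\partial v}+r_k\frac{\partial d_{ij}}{\partial p_k}\Big)\leq\bar\eta\,F_{kj}+\bar\delta\sum_ib_iP_{ij}P_{ik}. \]
Eqs.~\eqref{eq:dirichlet} and~\eqref{eq:VQ} did not use the CES form, so $Q_D\leq(\bar\eta+2\bar\delta)Q_W$. Let $f$ be a mean-zero minimizer in Eq.~\eqref{eq:lambda}, and start from $x(0)=\one+\epsilon f$. As $\epsilon\to0$, the derivative of $\log[x(t)]_2$ at $t=0$ tends to $-Q_D(f)/[f]_2^2\geq-(\bar\eta+2\bar\delta)\lambda$. Hence no rate larger than $(\bar\eta+2\bar\delta)\lambda$ holds on all trajectories.
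\end{proof}

\end{document}
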